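# A Poincaré Inequality Approach to Regret Minimization by Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Narayanan and Rakhlin that one step of the Dikin Walk per round tracks a time-varying Gibbs distribution and has $O(\sqrt T)$ regret for linear costs. The proof uses no isoperimetry, conductance or Riemannian distance. It also reduces the tracking error from $O(\eta n^3\nu^2)$ to $O(\eta n^3\nu)$.

## 1 Introduction

This note connects two subjects: *regret minimization by random walks* and *variance inequalities for logconcave measures*.

The exponentially weighted mixture forecaster on a convex body has low regret, but it needs a sample from a new distribution on every round. Narayanan and Rakhlin [15] showed that, for linear costs, a single step of the Dikin Walk [10, 14] from the previous sample is enough. The difficulty is to bound the spectral gap of the walk uniformly in the cumulative cost, whose slope may grow without limit.

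Their argument compares the Riemannian metric of a self-concordant barrier with the Hilbert metric, and then invokes the isoperimetric inequality of Lovász and Vempala [12], which rests on localization. A series of probabilistic estimates shows that the transition laws from two nearby points overlap. Together these give a conductance bound, which the theorem of Lovász and Simonovits [11] converts to a spectral gap.

We work with variances throughout and need none of these steps. The inequality that defines the barrier parameter $\nu$, combined with the classical Brascamp–Lieb inequality [3], gives a Poincaré inequality in a few lines. To transfer it to the walk, we average the test function over the half of a Dikin ellipsoid on which the cost decreases. This half does not depend on the size of the slope, so neither does the gap. Beyond textbook properties of barriers, Brascamp–Lieb is the only geometric input, and Appendix A derives it from Prékopa's theorem in a paragraph.

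**Prior work:** The closest results are [15] and its extended version [16], which follows the same route. Sachdeva and Vishnoi [19] simplified the overlap estimate for the uniform distribution on a polytope. Recent analyses [5, 13] allow longer steps for special metrics on polytopes, which we do not attempt. All of these rely on isoperimetry and conductance. For the uniform distribution and the logarithmic barrier, a Poincaré inequality of the same order as ours is obtained in [9] through the Hilbert metric and Cheeger's inequality.

We borrow three ideas. Lemma 3 is a real-variable form of the Donnelly–Fefferman estimate [8] from complex analysis, proved by the change of weight of Berndtsson and Charpentier [2]. Transferring a Poincaré inequality to a Markov chain through a smoothing kernel is the method of Andrieu and Power [1], who develop it for the Euclidean metric. Restricting attention to downhill proposals goes back at least to [15]. Our contribution is to apply the first idea to barriers and to construct a kernel that combines the other two in the Dikin geometry. No result of these papers is used as a black box.

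## 2 Main Results

Let $\mathcal K\subset\mathbb R^n$ be a compact convex set with nonempty interior $\Omega$. An oblivious adversary fixes costs $\ell_1,\dots,\ell_T:\mathcal K\to[0,1]$. On round $t$ the player picks a random $X_t\in\mathcal K$ and then sees $\ell_t$. Write $L_t=\ell_1+\dots+\ell_t$. Given a prior density $q_0$ and a rate $\eta>0$, the mixture forecaster draws $X_t$ from $\mu_{t-1}$, where

$$\frac{d\mu_t}{dx}=\frac{q_0e^{-\eta L_t}}{Z_t},\qquad Z_t=\int_{\mathcal K}q_0e^{-\eta L_t}\,dx .$$

The regret against a comparator $U$ with distribution $p_U$ is

$$\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(X_t)-\sum_{t=1}^T\ell_t(U)\Big].$$

Let $D(\cdot\|\cdot)$ denote Kullback–Leibler divergence. The following standard bound, proved at the end of Section 4, reduces regret to sampling.

**Lemma 1.** *If $X_t$ has distribution $\sigma_{t-1}$ for each $t$, then*

$$\mathrm{Reg}_T\le\frac{D(p_U\|\mu_0)}{\eta}+\frac{\eta T}{8}+\sum_{t=0}^{T-1}\int|d\sigma_t-d\mu_t| .$$

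We now fix the assumptions. Let $F$ be a self-concordant barrier for $\mathcal K$ with parameter $\nu\ge1$ and Hessian $H$. The local norm and its dual are

$$\|v\|_x=\sqrt{v^\top H(x)v},\qquad \|w\|_{x,*}=\sqrt{w^\top H(x)^{-1}w}.$$

The walk has a step size $r\le 1/(4n)$. In [15], $r=1/(Cn)$ for a large absolute constant $C$. Linear functions may have a constant term. The prior has the form $q_0\propto e^{-\ell_0-R}$, where $\ell_0$ is any linear function and $R$ is a convex function on $\Omega$ such that

$$R(y)\le R(x)+1\quad\text{whenever }\|y-x\|_x\le 2r. \tag{1}$$

The case $R=0$ gives the uniform and exponential priors, which are those covered by the conductance bound in [15]. Condition (1) also admits every convex $L$-Lipschitz $R$ once $rL\operatorname{diam}\mathcal K\le1$. The discussion in [15] allows any prior of bounded $L_2$ norm. Appendix B shows that the tracking claim is false in that generality, and that $O(\sqrt T)$ regret still holds.

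**Theorem 2.** *Let the costs $\ell_t:\mathcal K\to[0,1]$ be linear. Let $X_1\sim\sigma_0$, and let $X_{t+1}\sim\sigma_t$ be obtained from $X_t$ by one step of Algorithm 1 below with target $\mu_t$. Put*

$$\xi_0=\Big\|\frac{d\sigma_0}{d\mu_0}-1\Big\|_{L_2(\mu_0)},\qquad \gamma=\frac{r^2}{C_0\,n\nu},$$

*where $C_0$ is an absolute constant. Then for all $\eta>0$ and all $t\geq 0$,*

$$\int|d\sigma_t-d\mu_t|\le(1-\gamma/2)^t\,\xi_0+\frac{2\eta}{\gamma}. \tag{2}$$

*In particular, suppose as in [15] that $r=1/(Cn)$ and $\xi_0<\bar\eta(1+\bar\eta)$, where $\bar\eta=(e^2-1)\eta$. Then, for an absolute constant $C'$,*

$$\int|d\sigma_t-d\mu_t|\le C'\eta\, n^3\nu .$$

*If moreover $\eta=\sqrt{\gamma D/T}$ for some $D>0$, then every comparator with $D(p_U\|\mu_0)\le D$ satisfies*

$$\mathrm{Reg}_T\le C'\sqrt{n^3\nu\,TD}.$$

*Proof.* Inequality (2) is proved in Section 3.2. If $\eta\le1$, the hypothesis on $\sigma_0$ gives $\xi_0\le48\eta$, so the left side of (2) is at most $50\eta/\gamma$. This also holds for $\eta>1$, since that side never exceeds $2$. Lemma 1 now gives

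$$\mathrm{Reg}_T\le D/\eta+51\eta T/\gamma=52\sqrt{TD/\gamma}.$$

Finally, $1/\gamma=C_0C^2n^3\nu$. $\square$

This implies the bounds $O(\eta n^3\nu^2)$ and $O(n^3\nu^2\sqrt{TD})$ of [15, Theorem 2], without the Lipschitz assumption made there. The saving of a factor $\nu$ in the tracking error comes from Lemma 3. The square root over $n^3\nu$ comes only from the tuning of $\eta$.

## 3 Sampling from the moving Gibbs distribution

**Outline of the Analysis.** A smooth function with small gradient has small variance (Lemma 3). The walk accepts short downhill proposals with constant probability (Lemma 4). A function that changes little under such moves is close to a smooth function with small gradient (Lemma 5). Section 3.1 states these facts and deduces the spectral gap, and Section 3.2 deduces (2). The three lemmas are proved in Section 4.

### 3.1 Bounding the Spectral Gap

Put $\delta=r/\sqrt{2n}$. The proposal at $x\in\Omega$ is the Gaussian with mean $x$ and covariance $\delta^2H(x)^{-1}$. Its density is

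$$G_x(y)=(2\pi\delta^2)^{-n/2}e^{V(x)-u(x,y)},\qquad V(x)=\tfrac12\ln\det H(x),\qquad u(x,y)=\frac{\|y-x\|_x^2}{2\delta^2}.$$

> **Algorithm 1** (one step from $x$, with target $\mu\propto e^{-s}$)
>
> With probability $1/2$, stay at $x$. Otherwise draw $y$ from $G_x$.
>
> If $y\in\Omega$, move to $y$ with probability $\min\Big\{1,\dfrac{G_y(x)e^{s(x)}}{G_x(y)e^{s(y)}}\Big\}$.
>
> In all remaining cases, stay at $x$.

This is the walk of [15], with the filter written as in [16]. (The potential is printed in [15] as $r^2\eta L_t$. For $\mu_t$ to be stationary, as that paper asserts and uses, it must be $\eta L_t-\ln q_0$.)

Let $P$ be the transition operator. Moves from $x$ to $y\neq x$ have density

$$p(x,y)=\tfrac12\min\big\{G_x(y),\;G_y(x)e^{s(x)-s(y)}\big\}.$$

Since $e^{-s(x)}p(x,y)$ is symmetric, $P$ is self-adjoint on $L_2(\mu)$. We write $\|\cdot\|_\mu$ for the norm of this space.

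**Lemma 3 (Poincaré inequality).** *Let $\mu\propto e^{-s}$ with $s$ convex on $\Omega$. Every bounded $g\in C^1(\Omega)$ satisfies*

$$\operatorname{Var}_\mu g\le4\nu\int\|\nabla g(x)\|_{x,*}^2\,d\mu(x).$$

Up to a constant, the potential of each $\mu_t$ has the form

$$s(x)=R(x)+\lambda\,\theta^\top x,\qquad \lambda\ge0,\quad\theta\ne0 . \tag{3}$$

Fix such an $s$, and define the downhill half-ellipsoid

$$B_x=\{y:\ \|y-x\|_x<2r,\ \ \theta^\top y<\theta^\top x\}.$$

**Lemma 4 (Acceptance).** *If $x\in\Omega$ and $y\in B_x$, then $y\in\Omega$ and $G_x(y)\le4e^{13}p(x,y)$.*

**Lemma 5 (Smoothing).** *Let $f$ be bounded and measurable on $\Omega$, and put*

$$\Gamma(x)=\Big(\int_{B_x}(f(y)-f(x))^2\,G_x(y)\,dy\Big)^{1/2}.$$

*There is a bounded $g\in C^1(\Omega)$ such that, for all $x\in\Omega$,*

$$|g(x)-f(x)|\le50\,\Gamma(x),\qquad \|\nabla g(x)\|_{x,*}\le\frac{250}{\delta}\,\Gamma(x).$$

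**Theorem 6.** *For any potential of the form (3) and any $f\in L_2(\mu)$ of mean zero, $\|Pf\|_\mu\le(1-\gamma)\|f\|_\mu$.*

*Proof.* Suppose first that $f$ is bounded, and take $g$ from Lemma 5. By Lemma 3,

$$\|f\|_\mu=\sqrt{\operatorname{Var}_\mu f}\le\|f-g\|_\mu+\sqrt{\operatorname{Var}_\mu g}\le\frac{550\sqrt\nu}{\delta}\,\|\Gamma\|_\mu .$$

By Lemma 4,

$$\|\Gamma\|_\mu^2\le4e^{13}\iint(f(y)-f(x))^2p(x,y)\,dy\,d\mu(x)=8e^{13}\langle f,f-Pf\rangle_\mu .$$

Hence $\langle f,Pf\rangle_\mu\le(1-\gamma)\|f\|_\mu^2$ with $C_0=16\cdot550^2e^{13}$. By density, this holds for all $f$ of mean zero. The walk is lazy, so $P$ is positive semidefinite. Its norm on the invariant subspace of mean-zero functions is therefore at most $1-\gamma$. $\square$

### 3.2 Tracking the targets

*Proof of (2).* If $\eta>\gamma$, the right side exceeds $2$ and there is nothing to prove. Assume $\eta\le\gamma$, so that $1-\gamma\le e^{-\eta}$.

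For a signed measure $\alpha$ with a density, put $\|\alpha\|_t=\|d\alpha/d\mu_t\|_{\mu_t}$, and let $\xi_t=\|\sigma_t-\mu_t\|_t$. The ratio $d\mu_{t-1}/d\mu_t=e^{\eta\ell_t}Z_t/Z_{t-1}$ lies in $[e^{-\eta},e^\eta]$. Consequently,

$$\|\alpha\|_t\le e^{\eta/2}\|\alpha\|_{t-1},\qquad\|\mu_{t-1}-\mu_t\|_t\le e^\eta-1 .$$

By reversibility, the transition operator with target $\mu_t$ maps $d\sigma_{t-1}/d\mu_t-1$ to $d\sigma_t/d\mu_t-1$. Theorem 6 and the triangle inequality give

$$\xi_t\le(1-\gamma)\|\sigma_{t-1}-\mu_t\|_t\le(1-\gamma)\big(e^{\eta/2}\xi_{t-1}+e^\eta-1\big)\le\sqrt{1-\gamma}\;\xi_{t-1}+\eta .$$

Since $\sqrt{1-\gamma}\le1-\gamma/2$, iteration yields $\xi_t\le(1-\gamma/2)^t\xi_0+2\eta/\gamma$. By Cauchy–Schwarz, $\int|d\sigma_t-d\mu_t|\le\xi_t$. $\square$

## 4 Proofs

The barrier $F$ is convex and $C^3$ on $\Omega$, and $H\succ0$ because $\mathcal K$ is bounded. We use three textbook properties [17, Sections 4.1–4.2]. The first defines $\nu$, the second is equivalent to self-concordance, and the third is its integrated form.

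* **(S1)** $\|\nabla F(x)\|_{x,*}\le\sqrt\nu$.
* **(S2)** The derivative $\dot H$ of $H$ at $x$ in a direction $v$ with $\|v\|_x=1$ satisfies $-2H\preceq\dot H\preceq2H$.
* **(S3)** If $\|y-x\|_x\le\tau<1$, then $y\in\Omega$ and $(1-\tau)^2H(x)\preceq H(y)\preceq(1-\tau)^{-2}H(x)$.

We also use the following inequality (see Appendix A).

**Theorem 7 (Brascamp–Lieb [3]).** *Let $\pi\propto e^{-s-W}$ be a probability measure on $\Omega$, where $s$ is convex and $W$ is $C^2$ with $\nabla^2W\succ0$. Every $h\in C^1(\Omega)\cap L_2(\pi)$ satisfies*

$$\operatorname{Var}_\pi h\le\int\nabla h^\top(\nabla^2W)^{-1}\nabla h\,d\pi .$$

**Proof of Lemma 3.** Take $W=F/\nu$, which is bounded below, and $\pi\propto e^{-W}\mu$. Subtract a constant from $g$ so that $\int ge^{-W/2}d\mu=0$. Then $h=ge^{W/2}$ lies in $L_2(\pi)$ and has mean zero under $\pi$. When Theorem 7 is applied to $h$, the weights cancel and leave

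$$\|g\|_\mu^2\le\nu\int\Big\|\nabla g+\frac{g}{2\nu}\nabla F\Big\|_{x,*}^2d\mu .$$

By the triangle inequality and (S1),

$$\|g\|_\mu\le\Big(\nu\int\|\nabla g\|_{x,*}^2\,d\mu\Big)^{1/2}+\frac12\|g\|_\mu .$$

Rearrange, and use $\operatorname{Var}_\mu g\le\|g\|_\mu^2$. $\square$

**Proof of Lemma 4.** Apply (S3) with $\tau=1/(2n)$. It gives $y\in\Omega$ and

$$e^{V(y)-V(x)}\ge(1-\tau)^n\ge\tfrac12 .$$

Since $(1-\tau)^{-2}\le1+6\tau$ for $\tau\le\frac12$, and $u(x,y)<4n$ on $B_x$, it also gives

$$u(y,x)-u(x,y)\le6\tau\cdot4n=12 .$$

Thus $G_y(x)\ge\frac12e^{-12}G_x(y)$. By (1), (3) and $\theta^\top y<\theta^\top x$, we have $s(x)-s(y)\ge-1$. Substitute both bounds into the formula for $p$. $\square$

**Proof of Lemma 5.** We average $f$ against $G_x$, with a weight that vanishes on the boundary of $B_x$. Define

$$a(x,y)=\frac{\theta^\top(x-y)}{\delta\,\|\theta\|_{x,*}},\qquad k(x,y)=a_+\big(1-e^{u-4n}\big)_+\,G_x(y),$$

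where $z_+=\max\{z,0\}$. The set on which $k(x,\cdot)$ is positive is $\{a>0,\ u<4n\}=B_x$.

*Normalization.* For $y\sim G_x$, the vector $\zeta=H(x)^{1/2}(y-x)/\delta$ is standard Gaussian. Moreover $u=|\zeta|^2/2$, and $a$ is the component of $\zeta$ along a unit vector. By rotation invariance, $c=\int k(x,y)\,dy$ does not depend on $x$. We have $\mathbb P(a\ge\frac12)>0.3$, and $\mathbb P(u>2n)\le0.25$ by Markov's inequality. Hence

$$c\ge0.05\cdot\tfrac12\,(1-e^{-2})>\tfrac1{50}.$$

Set $g(x)=c^{-1}\int_\Omega f(y)k(x,y)\,dy$, a bounded function. Since $k\le|a|G_x$ and $\mathbb Ea^2=1$, Cauchy–Schwarz gives

$$|g(x)-f(x)|=\frac1c\,\Big|\int_{B_x}(f(y)-f(x))\,k(x,y)\,dy\Big|\le50\,\Gamma(x).$$

*Gradient.* Near any $x\in\Omega$, the functions $k(\cdot,y)$, $y\in\Omega$, are uniformly Lipschitz. Each is $C^1$ near $x$ unless $y$ lies in the null set $\partial B_x$. By dominated convergence, $g$ is $C^1$ and we may differentiate under the integral sign.

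Fix $v$ with $\|v\|_x=1$, and let a dot denote the derivative in $x$ along $v$, with $y$ fixed. Put $b=v^\top H(x)(y-x)/\delta$, which is standard Gaussian under $G_x$. On $B_x$, property (S2) gives

$$\begin{aligned}
|\dot V|&=\tfrac12\big|\operatorname{tr}(H^{-1}\dot H)\big|\le n,\\[2pt]
|\dot u|&=\Big|-\frac b\delta+\frac{(y-x)^\top\dot H(y-x)}{2\delta^2}\Big|\le\frac{|b|}\delta+2u\le\frac{|b|}\delta+8n,\\[2pt]
|\dot a|&=\Big|\frac{\theta^\top v}{\delta\|\theta\|_{x,*}}+a\,\frac{\theta^\top H^{-1}\dot HH^{-1}\theta}{2\,\theta^\top H^{-1}\theta}\Big|\le\frac1\delta+a .
\end{aligned}$$

On $B_x$ we have $k=(2\pi\delta^2)^{-n/2}\,a\,e^V(e^{-u}-e^{-4n})$. Also $1+9n\le2/\delta$, because $r\le1/(4n)$. The product rule therefore gives

$$|\dot k|\le\big(|\dot a|+a|\dot V|+a|\dot u|\big)\,G_x(y)\le\frac{1+2|a|+|ab|}{\delta}\,G_x(y).$$

Outside the closure of $B_x$, $\dot k=0$. As $\mathbb Ea^2b^2\le\sqrt{\mathbb Ea^4\,\mathbb Eb^4}=3$, the numerator has $L_2(G_x)$ norm at most $3+\sqrt3<5$. Finally, $\int\dot k\,dy=0$ because $c$ is constant. By Cauchy–Schwarz,

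$$|\dot g(x)|=\frac1c\,\Big|\int_{B_x}(f(y)-f(x))\,\dot k(x,y)\,dy\Big|\le\frac{250}\delta\,\Gamma(x).$$

Take the supremum over $v$. $\square$

**Proof of Lemma 1.** Hoeffding's lemma [4, Lemma A.1] gives

$$\ln\frac{Z_t}{Z_{t-1}}=\ln\int e^{-\eta\ell_t}d\mu_{t-1}\le-\eta\int\ell_t\,d\mu_{t-1}+\frac{\eta^2}8 .$$

We may assume that $D(p_U\|\mu_0)$ is finite. Then

$$0\le D(p_U\|\mu_T)=D(p_U\|\mu_0)+\eta\,\mathbb EL_T(U)+\ln Z_T .$$

Summing the first inequality over $t$ and using $Z_0=1$, we obtain

$$\sum_{t=1}^T\int\ell_t\,d\mu_{t-1}-\mathbb EL_T(U)\le\frac{D(p_U\|\mu_0)}\eta+\frac{\eta T}8 .$$

Replacing $\mu_{t-1}$ by $\sigma_{t-1}$ changes the $t$-th term by at most $\int|d\sigma_{t-1}-d\mu_{t-1}|$. $\square$

## A The Brascamp–Lieb inequality

Theorem 7 is often stated for smooth potentials on all of $\mathbb R^n$. To cover the form used here, we recall how it follows from Prékopa's theorem [18] that marginals of logconcave functions are logconcave. The link between the two is well known [6, 7].

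By exhaustion, it suffices to treat $\pi$ conditioned on a convex body $\mathcal K'\subset\Omega$. By mollification, we may take $h$ smooth near $\mathcal K'$. Let $m$ be a smooth function with $m>\nabla h^\top(\nabla^2W)^{-1}\nabla h$ on $\mathcal K'$, and put

$$\Phi(\tau,x)=W(x)+\tau h(x)+\tfrac12\tau^2m(x).$$

At $\tau=0$, the Hessian of $\Phi$ in $(\tau,x)$ is positive definite by the Schur complement criterion. By compactness, $\Phi$ is convex on $[-\epsilon,\epsilon]\times\mathcal K'$ for some $\epsilon>0$. By Prékopa's theorem, $\tau\mapsto-\ln\int_{\mathcal K'}e^{-s-\Phi}dx$ is convex. Its second derivative at $0$ is $\int m\,d\pi-\operatorname{Var}_\pi h$, which is therefore nonnegative. Now let $m$ tend uniformly to $\nabla h^\top(\nabla^2W)^{-1}\nabla h$. $\square$

## B Priors of bounded $L_2$ norm

This appendix concerns the scope of the theorem and is not used in its proof.

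*Tracking can fail.* Take $\mathcal K=[0,1]^n$ with the logarithmic barrier, so that $\nu\le2n$ and $H\succeq I$. Let $\sigma_0=\mu_0$ be uniform on $\{x\in\mathcal K:x_1\notin(\frac13,\frac23)\}$. This prior has density at most $3/2$. Let $\eta=n^{-6}$, so that $\eta n^3\nu^2\to0$ as $n\to\infty$.

Suppose the filter omits $q_0$, and take all $\ell_t=0$. By Theorem 6, $\sigma_t$ converges to the uniform distribution on $\mathcal K$, whereas $\mu_t=\mu_0$ for all $t$.

Suppose instead that the filter includes $q_0$. Take all $\ell_t(x)=x_1$, and consider time $t=n^6$. Each step crosses the middle slab with probability at most $e^{-1/(18\delta^2)}\le e^{-n^3}$. Hence $\sigma_t(x_1\le\frac13)\to\frac12$ as $n\to\infty$, whereas $\mu_t(x_1\le\frac13)=1/(1+e^{-2/3})>0.6$.

In both cases the tracking error stays bounded away from zero, so no bound $C\eta n^3\nu^2$ holds.

*Regret remains $O(\sqrt T)$.* Let $\mu_0$ be uniform, and let $q$ be any distribution with $M=\|dq/d\mu_0\|_{\mu_0}<\infty$. Run the walk for the uniform prior from $\sigma_0=q$, so that $\xi_0\le M$. Identifying distributions with their densities, Jensen's inequality gives, whenever $D(p_U\|q)<\infty$,

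$$D(p_U\|\mu_0)-2D(p_U\|q)=\mathbb E\ln\frac{q(U)^2}{p_U(U)\,\mu_0(U)}\le2\ln M .$$

Lemma 1 and (2) then yield

$$\mathrm{Reg}_T\le\frac{2D(p_U\|q)+2\ln M}{\eta}+\frac{3\eta T+2M}{\gamma},$$

which is $O(\sqrt T)$ for $\eta=\sqrt{\gamma/T}$.
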